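# A SQUARE ROOT LAW FOR THE BAYES TOTAL RISK OF THE HIGHEST POSTERIOR MODEL

Claude

*Autonomous unpublished manuscript*

In an orthogonal regression with a spike and slab prior, the highest posterior model and the median model are the same. We ask how far apart their total risks can be under other designs. The setting is Gaussian regression with $K$ predictors, known variance, an independence prior and Gaussian slabs. Risk is the number of misclassified variables, averaged over the prior and the errors. If the predictors are well conditioned, the two risks differ by at most a logarithmic factor. For every design, the risk of the highest posterior model is at most of order $\sqrt K\log K$ times one plus that of the median model, provided the expected model size is at least one. The exponent $1/2$ is sharp. For any fixed common inclusion probability $w\le 1/2$, we construct standardized designs of full rank on which the median model makes $O(\sqrt K(\log K)^{3/2})$ errors and the highest posterior model makes a number proportional to $K$. When $w$ is small, the highest posterior model on these designs does worse than selecting no variables.

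## 1. INTRODUCTION

A posterior distribution on regression models is usually summarized either by its mode, the highest posterior model, or by the set of variables with inclusion probability at least one half, the median model of Barbieri and Berger (2004). Dey, Ishwaran, and Rao (2008) evaluated these summaries by their *total risk*, the number of variables wrongly included or excluded. They worked with orthogonal designs, where the two models coincide. They also found near agreement on a strongly collinear data set, and suggested that their theory might carry over approximately to correlated predictors.

This paper asks what is left of the equality of total risks when nothing is assumed about the design. We let the prior generate the coefficients, so that neither rule can be blamed on a poor prior. The median model is then optimal (Carvalho and Lawrence, 2008). A model drawn at random from the posterior has at most twice the optimal risk, by the argument of Cover and Hart (1967). It would be natural to expect the most probable model to do about as well as a randomly drawn one.

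The distinction between joint and marginal modes has a long history in image restoration (Marroquin, Mitter, and Poggio, 1987) and in decoding (Ruján, 1993; Tanaka, 2002). In regression, Barbieri, Berger, George, and Ročková (2021) studied the two models under correlation, chiefly for prediction. Ji and Jin (2012) and Jin, Zhang, and Zhang (2014) showed that $L^0$ penalization can miss the optimal rate for the number of selection errors. Their rule, however, is not the posterior mode under the law generating the coefficients. For sparse binary coefficients and independent Gaussian predictors, Reeves, Xu, and Zadik (2019) proved that maximum likelihood attains the optimal threshold for almost exact recovery.

Outside regression, Semerjian, Sicuro, and Zdeborová (2020) found numerically that joint and marginal modes share this threshold in planted matching. Coja-Oghlan, Krieg, Lawnik, and Scheftelowitsch (2024) exhibited modes unrelated to the truth in a stochastic block model, in a regime of partial recovery. We know of no earlier bound of the kind in Theorem 2, which holds for all designs. Nor do we know of a regression in which the median model is almost exact while the highest posterior model, under the correct prior, is not.

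### 1.1. Main Results

Let $r_H$ and $r_M$ be the expected total risks of the highest posterior and median models under the hierarchy of Section 2, and let $s$ be the prior expected model size.

1. If the normalized Gram matrix has smallest eigenvalue $\lambda>0$, then $r_H\le r_M\{\log(eK/r_M)+e\lambda^{-1/2}\}$.
2. For every design, if $s\ge1$, then $r_H\le70\sqrt s\,\{1+r_M\log(eK/r_M)\}$. In particular, $r_M=o(\sqrt K/\log K)$ forces $r_H=o(K)$.
3. For a fixed common inclusion probability $w\le1/2$ and a fixed common hypervariance, there are designs with $r_M=O(\sqrt K(\log K)^{3/2})$ and $r_H$ of order $K$. On these designs the highest posterior model misses a fixed fraction of the true variables, and this fraction tends to one as $w\to0$.

### 1.2. Why Some Structure Is Needed

Suppose a posterior puts mass $1/(K+2)$ on each one-variable model and mass $2/(K+2)$ on the full model, with $K\ge5$. The median model is empty and makes fewer than 3 errors on average. The mode is the full model and makes more than $K-3$. Thus no bound of order $\sqrt K$ holds for arbitrary distributions on models. Our second result says that a linear regression with an independence prior cannot typically produce posteriors of this shape.

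### 1.3. Organization of the Paper

Section 2 sets out the hierarchy and an entropy inequality. Sections 3 and 4 give the upper bounds. Section 5 describes the designs on which the highest posterior model fails, and Section 6 discusses what remains open. Proofs are in the Appendixes.

## 2. NOTATION

### 2.1. The Hierarchy

For a fixed $n\times K$ design $\mathbf X$ and a known $\sigma^2>0$, let

$$\mathbf Y=\mathbf X\boldsymbol\beta+\boldsymbol\varepsilon,\qquad \boldsymbol\varepsilon\sim N(\mathbf 0,\sigma^2\mathbf I),\qquad \beta_k\sim(1-w_k)\delta_0+w_kN(0,\gamma_k),\tag{1}$$

where $\beta_1,\dots,\beta_K,\boldsymbol\varepsilon$ are independent, $0<w_k<1$ and $0<\gamma_k<\infty$. This is hierarchy (7) of Dey et al. (2008) with the variance known. Their rescaled hierarchy amounts to replacing $\gamma_k$ by $\sigma^2\gamma_k/n$. They hold the true coefficients fixed, whereas our expectations are taken under all of (1).

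A model is a set $\alpha\subseteq\{1,\dots,K\}$, with posterior probability $\pi(\alpha|\mathbf Y)$. The true model is $\alpha_0=\operatorname{supp}\boldsymbol\beta$, and $s=\sum_kw_k$. We write $\phi_v$ for the $N(0,v)$ density, $\phi=\phi_1$, and $h$ for the binary entropy. Logarithms are natural.

### 2.2. Total Risk

Let $\hat\alpha_H$ maximize $\pi(\alpha|\mathbf Y)$, with any fixed rule for ties. Let $p_k=\mathbb P(k\in\alpha_0|\mathbf Y)$ and $\hat\alpha_M=\{k:p_k\ge1/2\}$. The Bayes total risks are

$$r_H=\mathbb E|\hat\alpha_H\triangle\alpha_0|,\qquad r_M=\mathbb E|\hat\alpha_M\triangle\alpha_0|=\sum_k\mathbb E\min(p_k,1-p_k).$$

No rule has risk below $r_M$. A posterior draw has risk $2\sum_k\mathbb Ep_k(1-p_k)\le2r_M$.

### 2.3. The Entropy Cost of the Mode

Put $\mathcal H=-\mathbb E\log\pi(\hat\alpha_H|\mathbf Y)$. Given $\mathbf Y$, let $\boldsymbol\beta^*$ be drawn from the posterior of $\boldsymbol\beta$ within the model $\hat\alpha_H$. The next lemma says that $\boldsymbol\beta^*$ resembles the truth, up to an entropy cost $\mathcal H$.

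LEMMA 1. *Under (1) the following hold.*

*(i) $\mathcal H\le r_M\log(eK/r_M)$.*

*(ii) If $Z$ is independent of $(\boldsymbol\beta,\boldsymbol\beta^*,\mathbf Y)$ and $F$ is bounded below, then*
$$\mathbb EF(\boldsymbol\beta^*,\mathbf Y,Z)\le\mathcal H+\log\mathbb Ee^{F(\boldsymbol\beta,\mathbf Y,Z)}.$$

*(iii) $\Delta=s-\mathbb E|\hat\alpha_H|$ satisfies $\Delta\le\sqrt{2s\mathcal H}$, and*
$$r_H=2\mathbb E|\hat\alpha_H\setminus\alpha_0|+\Delta=2\mathbb E|\alpha_0\setminus\hat\alpha_H|-\Delta.$$

## 3. WELL-CONDITIONED DESIGNS

Our first result supports the suggestion of Dey et al. (2008) when collinearity is limited. Let $\mathbf D$ be the diagonal part of $\mathbf X'\mathbf X$.

THEOREM 1. *Assume (1), with $\mathbf X$ of full column rank. If $\lambda$ is the smallest eigenvalue of $\mathbf D^{-1/2}\mathbf X'\mathbf X\mathbf D^{-1/2}$, then*
$$r_H\le r_M\left\{\log\frac{eK}{r_M}+\frac e{\sqrt\lambda}\right\}.$$

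If $\lambda$ stays away from zero, it follows that $r_H=o(K)$ exactly when $r_M=o(K)$. This covers normalized Gram matrices with entries $0.9^{|j-k|}$, the correlation pattern in their simulations.

## 4. ARBITRARY DESIGNS

The next bound allows $K>n$, repeated columns and any signal strength.

THEOREM 2. *Assume (1), with $s\ge1$. For every design,*
$$r_H\le70\sqrt s\left\{1+r_M\log\frac{eK}{r_M}\right\}.$$

The proof adds about $\sqrt s$ artificial signals to the response at random positions. This changes the law of the data so little that the median model finds almost all of them.

Now suppose that $\hat\alpha_H$ contains many false variables. A fraction of order $s^{-1/2}$ of these receive an artificial signal. The median model reveals which ones did, and so someone who knew only the perturbed data and the perturbed $\boldsymbol\beta^*$ could identify them. With the true coefficients in place of $\boldsymbol\beta^*$, such a success would be exponentially unlikely. Lemma 1 therefore limits the number of false variables.

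The use of a small random perturbation is borrowed from the theory of sharp thresholds; see Tillich and Zémor (2000) for that theory in coding.

## 5. THE SQUARE ROOT CANNOT BE IMPROVED

### 5.1. Failure of the Highest Posterior Model

For $0<w\le1/2$ define
$$\rho=\rho(w)=\max\left\{\frac1{100},\ 1-\frac5{\log(1/w)}\right\}.$$

THEOREM 3. *Fix $0<w\le1/2$, $\gamma>0$ and $\sigma^2>0$, and assume (1) with $w_k=w$ and $\gamma_k=\gamma$. There are constants $C,C'$, depending only on $w$, with the following property. For all large $K$ there is a design of full column rank, with $n\le K^{C'}$ and every column of squared norm $n$, such that as $K\to\infty$:*

*(i) $r_M\le C\sqrt K(\log K)^{3/2}$;*

*(ii) $\mathbb P\{|\alpha_0\setminus\hat\alpha_H|\ge(\rho-\epsilon)|\alpha_0|\}\to1$ for each $\epsilon>0$;*

*(iii) $r_H\ge(2\rho-o(1))wK$.*

The uniform model prior, $w=1/2$, is included. The null model has risk $wK$, so for $w<e^{-10}$ the highest posterior model is eventually worse than ignoring the data. A random draw from the same posterior classifies all but a vanishing fraction of the variables correctly. We have not tried to optimize the constants.

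Theorems 2 and 3 together identify the worst case up to logarithms.

COROLLARY 1. *For fixed $w$, $\gamma$ and $\sigma^2$ as in Theorem 3, there are $c,C>0$ such that, for large $K$,*
$$\frac{c\sqrt K}{(\log K)^{3/2}}\le\sup_{n,\mathbf X}\frac{r_H}{1+r_M}\le C\sqrt K\log K.$$

### 5.2. How the Design Works

Let $T$ be of order $\sqrt K(\log K)^{3/2}$. All but $O(T)$ predictors are *main* variables, and the rest are *auxiliary*. The observations come in four blocks.

Block I consists of very precise Gaussian measurements of the main coefficients. Their number is close to $wK$, the threshold for noiseless recovery (Wu and Verdú, 2012). We stop when between $e^T/2$ and $e^{3T}$ widely separated candidates remain. Block II adds $O(T)$ noisy measurements, enough to pick out the true candidate.

In each observation of Block III, the signal is masked by a group of identical auxiliary predictors. It is rare for a whole group to be absent. Yet whenever a residual happens to be small, the most probable single configuration omits the group and treats the observation as precise. Maximizing over the auxiliary variables thus adds noise to the score of every candidate, and among so many candidates some false one wins. The median model sums over the auxiliary variables and is unharmed.

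The splitting of probability among duplicated predictors is familiar (Barbieri et al., 2021). Here $O(T)$ such predictors cause errors on order $K$ other variables. Block IV only serves to standardize the columns.

## 6. DISCUSSION

Whether the accuracy of the median model carries over to the highest posterior model depends on the design. With well-conditioned predictors, at most a logarithm is lost. In general, almost exact recovery carries over when the median model makes somewhat fewer than $\sqrt K$ errors, and it can fail when the median model makes somewhat more.

The designs in Theorem 3 are built for the purpose and are severely collinear. We do not know whether a matrix of independent Gaussian entries shows the same separation at some sample size. Also open are the exact logarithmic factor, the worst value of $r_H$ when $r_M$ is a small power of $K$, and the lower bound for $w>1/2$. Our results average over the prior and do not compare the rules at every fixed coefficient vector.

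## APPENDIX A: Proofs of the Upper Bounds

**Proof of Lemma 1.** The quantity $-\log\max_\alpha\pi(\alpha|\mathbf Y)$ is at most the entropy of $\pi(\cdot|\mathbf Y)$, which is at most $\sum_kh(\min(p_k,1-p_k))$. Concavity gives $\mathcal H\le Kh(r_M/K)\le r_M\log(eK/r_M)$.

The law of $(\boldsymbol\beta^*,\mathbf Y,Z)$ has density $\mathbb I\{\operatorname{supp}\boldsymbol\beta=\hat\alpha_H\}/\pi(\hat\alpha_H|\mathbf Y)$ with respect to that of $(\boldsymbol\beta,\mathbf Y,Z)$. Its relative entropy is therefore $\mathcal H$. Part (ii) is now the Donsker–Varadhan inequality $\mathbb E_QF\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^F$ (Boucheron, Lugosi, and Massart, 2013, Ch. 4).

For (iii), take $F=t(s-|\operatorname{supp}\boldsymbol\beta|)$ with $t>0$. Then $\log\mathbb Ee^F\le s(t-1+e^{-t})\le st^2/2$, so $\Delta\le\mathcal H/t+st/2$. Minimize over $t$. The identities follow from $|\alpha_0\setminus\hat\alpha_H|-|\hat\alpha_H\setminus\alpha_0|=|\alpha_0|-|\hat\alpha_H|$. ■

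**Proof of Theorem 1.** Let $e_k(v)$ be the Bayes error for deciding whether $\beta_k=0$ from $\beta_k+N(0,v)$. With $t=(1+\gamma_k/v)^{1/2}$,
$$e_k(v)=\int\min\{(1-w_k)\phi(x),\ w_kt^{-1}\phi(x/t)\}\,dx.$$
Since $\lambda\le1$, replacing $v$ by $v/\lambda$ replaces $t$ by a number in $[\sqrt\lambda\,t,t]$. Hence $e_k(v/\lambda)\le\lambda^{-1/2}e_k(v)$. Revealing all the other coefficients can only help in classifying variable $k$, so $r_M\ge\sum_ke_k(\sigma^2/D_{kk})$.

We have $(\mathbf X'\mathbf X)^{-1}\preceq\mathbf D^{-1}/\lambda$. We can therefore add an independent Gaussian vector $Z$ to the least squares estimator so that its error is exactly $N(\mathbf 0,\sigma^2\mathbf D^{-1}/\lambda)$. Apply the Bayes test to each coordinate, and call the resulting model $\tilde\alpha$. Its errors are independent Bernoulli variables, with total mean $\tilde r\le r_M/\sqrt\lambda$.

Lemma 1(ii) with $F=|\tilde\alpha\triangle\operatorname{supp}\boldsymbol\beta|$ gives $\mathbb E|\tilde\alpha\triangle\hat\alpha_H|\le\mathcal H+(e-1)\tilde r$. By the triangle inequality $r_H\le\mathcal H+e\tilde r$, and Lemma 1(i) finishes the proof. ■

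**Proof of Theorem 2.** Rescale the columns so that $\gamma_k=1$. Set $\eta=1/(2\sqrt s)\le1/2$ and $v_k=(1+w_k/3)^{-1}$. Independently of everything else, draw $\mathbf a$ with independent coordinates
$$a_k\sim(1-\eta w_k)\delta_0+\eta w_kN(0,v_k).$$
Put $A=\operatorname{supp}\mathbf a$, $\mathbf u=\boldsymbol\beta+\mathbf a$ and $\tilde{\mathbf Y}=\mathbf Y+\mathbf X\mathbf a=\mathbf X\mathbf u+\boldsymbol\varepsilon$. Let $\tilde\alpha$ be the median model, computed under the original prior, for the response $\tilde{\mathbf Y}$.

*Step 1: The change of measure.* Let $f_k=\{(1-w_k)\phi_{v_k}+w_k\phi_{1+v_k}\}/\phi$. We claim that
$$f_k\ge2^{-1/2},\qquad\int f_k^2\phi\le4.\tag{A.1}$$
Since $3/4\le v_k<1$, we have $\sqrt2f_k(x)\ge(1-w_k)e^{-w_kx^2/6}+w_ke^{x^2/6}$, which is at least one by convexity. Next, $\int\phi_t^2/\phi=\{t(2-t)\}^{-1/2}$ for $0<t<2$. This is at most $2$ for $t=v_k$ and at most $2/\sqrt{w_k}$ for $t=1+v_k$. Convexity of the square gives the second claim.

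The density of $u_k$ with respect to the law of $\beta_k$ is
$$\Lambda_k(x)=1-\eta w_k+\eta f_k(x)\mathbb I\{x\ne0\}.$$
By (A.1), $1\le\mathbb E\Lambda_k(\beta_k)^2\le1+4\eta^2w_k$. Thus $\Lambda=\prod_k\Lambda_k(\beta_k)$ satisfies $\mathbb E\Lambda^2\le e$, and $\Lambda$ is the density of $(\mathbf u,\tilde{\mathbf Y})$ with respect to the law of $(\boldsymbol\beta,\mathbf Y)$.

Given $(\mathbf u,\tilde{\mathbf Y})$, the events $\{k\in A\}$ are independent, with probabilities $q_k(u_k)$, where
$$q_k(x)=\eta f_k(x)\mathbb I\{x\ne0\}/\Lambda_k(x).$$
For $x\ne0$, (A.1) gives $q_k(x)\ge\eta/(\sqrt2+\eta)\ge\eta/2$.

*Step 2: The median model after perturbation.* We have $\mathbb E\Lambda^2q_k(\beta_k)^2\le4e\eta^2w_k$, and these bounds sum to $e$. By Cauchy–Schwarz,
$$\mathbb E|A\setminus\tilde\alpha|=\mathbb E\Big[\Lambda\sum_{k\in\alpha_0\setminus\hat\alpha_M}q_k(\beta_k)\Big]\le\sqrt{e\,r_M}.\tag{A.2}$$

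Let $W=2\sum_kp_k\ge|\hat\alpha_M|$. Jensen's inequality gives $\mathbb Ee^{W/2}\le\mathbb Ee^{|\alpha_0|}\le e^{2s}$. Also $W^2\mathbb I\{W>8s\}\le9e^{W/2-2s}$. Hence $\mathbb E|\hat\alpha_M\setminus\alpha_0|^2\le8sr_M+9$, and
$$\mathbb E|\tilde\alpha\setminus(\alpha_0\cup A)|=\mathbb E\big[\Lambda\,|\hat\alpha_M\setminus\alpha_0|\big]\le\{e(8sr_M+9)\}^{1/2}.\tag{A.3}$$

*Step 3: The entropy inequality.* Let $G=\operatorname{supp}(\boldsymbol\beta+\mathbf a)\setminus\tilde\alpha$ and
$$F(\boldsymbol\beta,\mathbf Y,\mathbf a)=\tfrac14\eta|G|-|A\cap G|.$$
The set $G$ is a function of $(\mathbf u,\tilde{\mathbf Y})$, so
$$\mathbb E[e^{-|A\cap G|}\mid\mathbf u,\tilde{\mathbf Y}]=\prod_{k\in G}\{1-(1-e^{-1})q_k(u_k)\}\le e^{-\eta|G|/4}.$$
Therefore $\mathbb Ee^F\le1$.

When $\boldsymbol\beta^*$ replaces $\boldsymbol\beta$ in $F$, the response $\tilde{\mathbf Y}$ is unchanged and $G$ becomes $(\hat\alpha_H\cup A)\setminus\tilde\alpha$ almost surely. Lemma 1(ii) and (A.2) give
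$$\mathbb E|(\hat\alpha_H\cup A)\setminus\tilde\alpha|\le8\sqrt s\,(\mathcal H+\sqrt{e\,r_M}).$$
The set $A$ is independent of $(\hat\alpha_H,\alpha_0)$ and contains each index with probability at most $1/2$. Using (A.3),
$$\tfrac12\mathbb E|\hat\alpha_H\setminus\alpha_0|\le\mathbb E|\hat\alpha_H\setminus(\alpha_0\cup A)|\le8\sqrt s\,(\mathcal H+\sqrt{e\,r_M})+\{e(8sr_M+9)\}^{1/2}.$$
By Lemma 1(iii),
$$r_H\le\sqrt s\,(32\mathcal H+\sqrt{2\mathcal H}+72\sqrt{r_M}+20)\le\sqrt s\,(33\mathcal H+36r_M+57).$$
Both $\mathcal H$ and $r_M$ are at most $r_M\log(eK/r_M)$. ■

## APPENDIX B: Proof of Theorem 3

We use two published results.

- If $d_i$ are martingale differences and $q\ge2$, then $\|\sum d_i\|_q^2\le(q-1)\sum\|d_i\|_q^2$ (Rio, 2009).
- Let $Z_1,\dots,Z_L$ be centered and jointly Gaussian, with $\mathbb E(Z_i-Z_j)^2\ge a^2$ for $i\ne j$. Then $\mathbb E\max Z_i\ge c_0a\sqrt{\log L}$ for a universal $c_0>0$ (Sudakov's inequality). Also $\operatorname{Var}(\max Z_i)\le\max\operatorname{Var}Z_i$. See Boucheron et al. (2013).

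By scaling we may take $\sigma=\gamma=1$, provided the columns are given squared norm $\nu=n\gamma/\sigma^2$ for the original $\gamma$ and $\sigma$. We construct a random design and fix a realization at the end. Throughout, $K$ is large and constants depend only on $w$.

Take $z=10^{-4}$ if $\rho=1/100$, and $z=1$ otherwise. In both cases
$$\delta=(1-\rho)\log(1/w)-\rho\log(1/z)-4\sqrt z-\tfrac12>0.$$
Let $\theta_0=h(w)-w/2>0$, and choose an integer $B\ge4$ with $4\theta_0/B\le w\delta/2$. Put
$$\theta=\theta_0(1-1/B),\qquad M=K^B,\qquad\tau=K^{-2}.$$

### B.1. Block I

There are $m$ main variables, where $K/2\le m\le K$. All estimates in this subsection are uniform in $m$. Until Section B.3, $\boldsymbol\beta\in\mathbb R^m$ denotes their coefficients, $P$ its prior, $S$ its support and $d=|S|$.

Block I is $\mathbf Y=\mathbf X\boldsymbol\beta+\boldsymbol\varepsilon$, where $\mathbf X$ is $N\times m$ with independent $N(0,M^2)$ entries. Write $\Pi$ for the posterior of $\boldsymbol\beta$ given this block, and put
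$$I_N=-\log\Pi\{\mathbf b:\operatorname{supp}\mathbf b=S\},\qquad H_N=\mathbb EI_N.$$
We use the fact that the Gram determinant of $r\le N$ independent standard Gaussian vectors in $\mathbb R^N$ is distributed as a product of independent $\chi^2_N,\dots,\chi^2_{N-r+1}$ variables.

LEMMA 2. *There is a constant $C_0$ such that, with $T=C_0\sqrt K(\log K)^{3/2}$, some $N$ in $[wm+\theta m/\log M,\ 2m]$ satisfies $\mathbb P(T\le I_N\le3T)\ge1-1/K$.*

**Proof.** Let $q=\log K$ and $N\le2m$. Suppose a real variable $Z$ has $\mathbb EZ^2\le K^{2B+3}$ and a conditional density $f\le1$ given some $\sigma$-field. Splitting at $|Z|=e^{t/3}$ gives
$$\mathbb P\{-\log f(Z)>t\}\le(2+\mathbb EZ^2)e^{-2t/3}.$$
Hence
$$\|\log f(Z)\|_q=O(\log K).\tag{B.1}$$

The variable $I_N$ is a function of $m+N$ independent inputs: the coefficients, and the rows of $\mathbf X$ together with their errors. We approximate it by a variable that omits any given input.

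- *Row $i$.* Compute the same quantity without observation $i$. By Bayes' rule, the difference is the log ratio of two conditional densities of $Y_i$. Both are given $\mathbf X$ and the other responses, and one is also given $S$.
- *Coefficient $k$.* Split $\mathbf Y$ into its coordinate $Z$ along column $k$ and the orthogonal part $\mathbf Y^\perp$. Minus the log posterior probability of $S\setminus\{k\}$ given $(\mathbf X,\mathbf Y^\perp)$ does not depend on $\beta_k$. It differs from $I_N$ by $-\log w$ or $-\log(1-w)$, plus the log ratio of two conditional densities of $Z$.

All these densities are convolutions with $\phi$, so (B.1) applies. The Doob martingale differences of $I_N$ therefore have $L^q$ norm $O(\log K)$. Rio's inequality gives $\|I_N-H_N\|_q=O(\sqrt K(\log K)^{3/2})$. By Markov's inequality, for a suitable $C_0$,
$$\mathbb P(|I_N-H_N|>T/2)\le1/K.\tag{B.2}$$
The row comparison also shows that $0\le H_{N-1}-H_N=O(\log K)$.

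At $N=2m$, least squares has mean squared error at most $2M^{-2}$. Thresholding it at $\tau$ recovers $S$ with probability $1-O(1/K)$, so $H_{2m}=O(1)$ by Fano's inequality.

Now take $N_0=\lceil wm+\theta m/\log M\rceil$. The quantity $mh(w)-H_{N_0}$ is the mutual information between $S$ and $\mathbf Y$ given $\mathbf X$. Bounding the entropy of each response by that of a normal variable gives
$$mh(w)-H_{N_0}\le\tfrac12N_0\log(1+M^2wm)-\tfrac12\mathbb E\log\det(\mathbf I+\mathbf X_S'\mathbf X_S).$$
The log determinant is nonnegative. When $|d-wm|\le m^{2/3}$ we have $N_0\ge d+2$. Since $\mathbb E\log\chi^2_{i+2}\ge\log i$, its conditional mean is then at least $\log(M^{2d}d!)\ge d\log(M^2d/e)$. Consequently
$$mh(w)-H_{N_0}\le\{w/2+\theta(1+1/(2B))\}m+o(m).$$
Because $\theta(1+1/(2B))<\theta_0$, the entropy $H_{N_0}$ is of order $m$ and exceeds $2T$.

Choose the least $N$ with $H_N\le2T$. Then $N_0<N\le2m$ and $H_N=2T-O(\log K)$. Apply (B.2). ■

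Fix this $N$. For a vector $\mathbf b$ define
$$\mathcal B(\mathbf b)=\{\mathbf b':|\operatorname{supp}\mathbf b\setminus\operatorname{supp}\mathbf b'|\le\rho|\operatorname{supp}\mathbf b|,\ \|\mathbf b'-\mathbf b\|>\tau\}.$$

LEMMA 3. *With $c_1=w\delta/3$, we have $\Pi(\mathcal B(\boldsymbol\beta))\le e^{-c_1m}$ with probability $1-O(1/K)$.*

**Proof.** Let $\psi(x)=2+2/|x|$. If $\xi\sim N(0,1)$, then $\log(1+z\psi(\xi))$ has finite variance. Its mean is at most $\sqrt{2z}(1+\mathbb E|\xi|^{-1/2})<3.9\sqrt z$, because $\log(1+x)\le\sqrt x$. Hence, with probability $1-O(1/K)$,
$$|d-wm|\le m^{2/3},\qquad|\|\boldsymbol\beta\|^2-d|\le m^{2/3},\qquad\prod_{k\in S}(1+z\psi(\beta_k))\le e^{4\sqrt z\,d}.\tag{B.3}$$
Work on this event. Put $j=N-d$, so that $j\ge\theta m/\log M-m^{2/3}>0$.

*The denominator.* Given $(\mathbf X,S)$, the response is $N(\mathbf 0,\mathbf I+\mathbf X_S\mathbf X_S')$. The quadratic form in its density is $\chi^2_N$. Expanding in principal minors,
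$$\mathbb E[\det(\mathbf I+\mathbf X_S'\mathbf X_S)\mid S]\le(1+M^2)^dN!\le(1+M^2)^dd!\,N^j.$$
The prior probability of $S$ is $e^{-mh(w)+o(m)}$. By Markov's inequality and Stirling's formula, outside an event of probability $O(1/K)$ the marginal density of $\mathbf Y$ given $\mathbf X$ is at least
$$(2\pi)^{-N/2}M^{-d}d^{-d/2}(eN)^{-j/2}e^{-mh(w)-o(m)}.\tag{B.4}$$

*The numerator.* Given $(\boldsymbol\beta,\boldsymbol\varepsilon)$, the likelihood at $\mathbf b$ has mean over $\mathbf X$ at most $(2\pi M^2\|\mathbf b-\boldsymbol\beta\|^2)^{-N/2}$. Integrate over $\mathcal B(\boldsymbol\beta)$, apply Markov's inequality, and divide by (B.4). Outside a further event of probability $1/K$,
$$\Pi(\mathcal B(\boldsymbol\beta))\le\Big(\frac{\sqrt{eN}}{M\tau}\Big)^je^{mh(w)+o(m)}\mathcal J,\qquad\mathcal J=d^{d/2}\int_{\mathcal B(\boldsymbol\beta)}\|\mathbf b-\boldsymbol\beta\|^{-d}P(d\mathbf b).\tag{B.5}$$

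*The integral.* For $v>0$, bound the indicator of $\|\mathbf b-\boldsymbol\beta\|^2\le dv$ by $\exp\{d/2-\sum_{k\in S}(b_k-\beta_k)^2/(2v)\}$. Integrate, summing over $R=S\setminus\operatorname{supp}\mathbf b$. This shows that $v^{-d/2}P\{\mathbf b\in\mathcal B(\boldsymbol\beta):\|\mathbf b-\boldsymbol\beta\|^2\le dv\}$ is at most
$$\frac{e^{d/2-\|\boldsymbol\beta\|^2/(2(1+v))}}{(1+v)^{d/2}}\sum_{R\subseteq S,\ |R|\le\rho d}w^{d-|R|}\prod_{k\in R}(1+v^{-1})^{1/2}e^{-\beta_k^2/(2v(1+v))}.$$
The first factor is at most $e^{m^{2/3}/2}$, by (B.3) and $\log(1+v)\ge v/(1+v)$. Each factor in the product is at most $\psi(\beta_k)$, as one sees by treating $v\ge1$ and $v<1$ separately. The sum is therefore at most
$$w^{(1-\rho)d}z^{-\rho d}\prod_{k\in S}(1+z\psi(\beta_k))\le e^{-(\delta+1/2)d}.$$

Divide the range $\tau^2/d<\|\mathbf b-\boldsymbol\beta\|^2/d\le K$ into $O(K\log K)$ geometric shells of ratio $1+1/d$. Each shell contributes at most $\sqrt e$ times the preceding bound to $\mathcal J$. The remaining range contributes at most $K^{-d/2}$. Thus $\mathcal J\le e^{-(\delta+1/2)wm+o(m)}$.

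Finally, $\sqrt{eN}/(M\tau)\le K^{-(B-3)}$. The logarithm of the bound in (B.5) is at most
$$m\{\theta_0-\theta(1-3/B)-w\delta\}+o(m)\le-w\delta m/2+o(m).\qquad■$$

LEMMA 4. *There is a constant $\kappa>0$ for which Block I determines a list $\mathcal L$ of models and vectors $\mathbf b_\alpha$, $\alpha\in\mathcal L$, such that with probability $1-O(1/K)$:*

*(i) $e^T/2\le|\mathcal L|\le e^{3T}$;*

*(ii) $S\in\mathcal L$, $\|\mathbf b_S-\boldsymbol\beta\|\le2\tau$, and $\boldsymbol\beta$ and all $\mathbf b_\alpha$ have norm at most $\sqrt m$;*

*(iii) $\|\mathbf b_\alpha-\mathbf b_{\alpha'}\|\ge\kappa\sqrt m$ for $\alpha\ne\alpha'$, and $\|\mathbf b_\alpha-\boldsymbol\beta\|\ge\kappa\sqrt m$ for $\alpha\ne S$;*

*(iv) $\Pi\{\operatorname{supp}\mathbf b=\alpha,\ \|\mathbf b-\mathbf b_\alpha\|\le3\tau\}\ge e^{-3T}/2$ for each $\alpha\in\mathcal L$.*

**Proof.** Call a vector $\mathbf b$ with support $\alpha$ *regular* if all of the following hold:

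- $|\alpha|\ge wm/2$ and $\|\mathbf b\|^2\le m$;
- its nonzero coordinates exceed $2\tau$ in modulus, and at most $\rho|\alpha|/2$ of them have modulus at most $\rho/4$;
- the model $\alpha$ has posterior probability in $[e^{-3T},e^{-T}]$;
- $\Pi(\mathcal B(\mathbf b))\le e^{-c_1m}$.

By Lemmas 2 and 3 and binomial tail bounds, $\boldsymbol\beta$ is regular with probability $1-O(1/K)$. By Markov's inequality, the regular vectors have $\Pi$-mass at least $1/2$ with probability $1-O(1/K)$.

Define the core of a regular $\mathbf b$ to be the set of vectors with the same support that lie within $\tau$ of it. Its mass is at least $e^{-3T}-e^{-c_1m}\ge e^{-3T}/2>e^{-c_1m}$.

Let $\mathbf b$ and $\mathbf b'$ be regular. If $\|\mathbf b-\mathbf b'\|\le2\tau$, their supports are equal. Otherwise, $\mathbf b'$ must omit more than a fraction $\rho$ of $\operatorname{supp}\mathbf b$, since its core is too heavy to lie in $\mathcal B(\mathbf b)$. In that case the supports differ, and
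$$\|\mathbf b-\mathbf b'\|^2\ge\tfrac12\rho|\operatorname{supp}\mathbf b|\,(\rho/4)^2\ge4\kappa^2m,\qquad\kappa^2=\rho^3w/256.$$

Let $\mathcal L$ consist of those $\alpha$ for which the regular vectors with support $\alpha$ have positive mass, and let $\mathbf b_\alpha$ be their posterior mean. It lies within $2\tau$ of each of them. The support of $\boldsymbol\beta$ is almost surely in $\mathcal L$ when $\boldsymbol\beta$ is regular. All four assertions follow. ■

### B.2. Blocks II and III

Each observation in these blocks has the form
$$y_i=\mathbf g_i'\boldsymbol\beta+U_i,\qquad\mathbf g_i\sim N(\mathbf 0,\mathbf I/m),$$
where the $\mathbf g_i$ and $U_i$ are independent of each other, of $\boldsymbol\beta$ and of Block I.

**The median model.** Block II has $L_1=\lceil C_1T\rceil$ observations with $U_i=\varepsilon_i$. Select the $\alpha\in\mathcal L$ that minimizes $\sum_i(y_i-\mathbf g_i'\mathbf b_\alpha)^2$ over this block. Condition on $\boldsymbol\beta$ and Block I, on the event of Lemma 4. The residuals are independent centered normal variables, with variance $1+o(1)$ if $\alpha=S$ and at least $1+\kappa^2$ otherwise.

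Each sum falls on the wrong side of $L_1(1+\kappa^2/2)$ with probability at most $e^{-cL_1}$, where $c>0$ depends only on $\kappa$. Take $C_1=4/c$. A union bound shows that the rule selects $S$ with probability $1-O(1/K)$.

Let this rule exclude all auxiliary variables. Since the median model is optimal, whatever further observations are appended,
$$\mathbb E\,r_M\le(K-m)+O(1),\tag{B.6}$$
where the expectation is over the design.

**The masked observations.** Each observation in Block III has its own $D$ auxiliary predictors. They take the value $D$ in that observation and zero elsewhere. Thus $U_i$ is distributed as $U=\varepsilon+D(\zeta_1+\dots+\zeta_D)$, where the $\zeta_l$ are independent spike and slab coefficients.

For a particular set of $t$ of these predictors, the prior probability times the density of $U$ is
$$\omega_t(u)=w^t(1-w)^{D-t}\phi_{1+tD^2}(u).$$
Let $t(u)$ be the least maximizer of $\omega_t(u)$, and put $v(u)=1+t(u)D^2$.

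LEMMA 5. *As $D\to\infty$, $R_D=\mathbb E[U^2/v(U)^2]\big/\mathbb E[1/v(U)]\to\infty$.*

**Proof.** For $t\ge1$, the inequality $\omega_0(u)\ge\omega_t(u)$ is equivalent to
$$u^2\{1-(1+tD^2)^{-1}\}\le\log(1+tD^2)+2t\log\{(1-w)/w\}.$$
Since $w\le1/2$, it follows that $t(u)=0$ exactly on an interval $[-u_0,u_0]$ with $2\log D\le u_0^2=O(\log D)$.

Apart from a component of weight $(1-w)^D$, the law of $U$ is a mixture of centered normals with variances in $[D^2,1+D^3]$. Its density on $[-u_0,u_0]$ is therefore at least a constant times $D^{-3/2}$, and is constant up to a factor $1+o(1)$. With $p=\mathbb P(|U|\le u_0)$, we get
$$\mathbb E[1/v(U)]\le p+D^{-2}=(1+o(1))p,\qquad\mathbb E[U^2/v(U)^2]\ge(1/3+o(1))u_0^2p.\qquad■$$

Put $C_2=4(C_1+2)+32$, and fix $D$ so large that
$$c_0\kappa\sqrt{R_D}/4\ge C_2+5.\tag{B.7}$$
Give Block III $L_2=\lceil T/\mathbb E[1/v(U)]\rceil$ observations. Reserve $J=\lceil\sqrt K\rceil$ further auxiliary variables for Block IV, and set $m=K-DL_2-J$. Then $K-m=O(T)$, so (B.6) gives $\mathbb E\,r_M=O(T)$.

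**The highest posterior model.** Consider a model with main part $\alpha$ and with $t_i$ auxiliary variables in observation $i$ of Block III. Given Blocks I–III, its posterior probability is proportional to
$$W(\alpha,\mathbf t)=\int_{\operatorname{supp}\mathbf b=\alpha}e^{\ell_{\mathbf t}(\mathbf b)}\,\Pi(d\mathbf b),$$
where
$$\ell_{\mathbf t}(\mathbf b)=\sum_{i\in\mathrm{II}}\log\phi(y_i-\mathbf g_i'\mathbf b)+\sum_{i\in\mathrm{III}}\log\omega_{t_i}(y_i-\mathbf g_i'\mathbf b)\le0.$$
Let $t_i^*=t(U_i)$ and $\ell^*=\ell_{\mathbf t^*}(\boldsymbol\beta)=\max_{\mathbf t}\ell_{\mathbf t}(\boldsymbol\beta)$. Put $v_i=1$ in Block II and $v_i=v(U_i)$ in Block III. Sums below run over both blocks.

By the law of large numbers, with probability tending to one,
$$\sum v_i^{-1}\le(C_1+2)T,\qquad V:=\sum U_i^2/v_i^2\ge R_DT/2,\qquad|\ell^*|+\sum|U_i|=O(T).$$
With probability tending to one we also have $\max_i\|\mathbf g_i\|\le2$. Work on these events and those of Lemmas 3 and 4. On the ball $\|\mathbf b-\boldsymbol\beta\|\le3\sqrt m$, every $\ell_{\mathbf t}$ has gradient of norm $O(T\sqrt K)$. Moving $\mathbf b$ by $3\tau$ within this ball therefore changes $\ell_{\mathbf t}$ by at most one.

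Call a model *near* if its main part satisfies $|S\setminus\alpha|\le\rho|S|$. For a near model, split the integral defining $W$ at $\|\mathbf b-\boldsymbol\beta\|=\tau$. Lemma 3 gives
$$W(\alpha,\mathbf t)\le e^{\ell^*+1}+e^{-c_1m}\le e^{\ell^*+2}.\tag{B.8}$$

We now find a much better model. With $\boldsymbol\xi=\sum(U_i/v_i)\mathbf g_i$,
$$\ell_{\mathbf t^*}(\mathbf b_\alpha)=\ell^*+\boldsymbol\xi'(\mathbf b_\alpha-\boldsymbol\beta)-\tfrac12\sum\{\mathbf g_i'(\mathbf b_\alpha-\boldsymbol\beta)\}^2/v_i.\tag{B.9}$$
Condition only on Block I, $\boldsymbol\beta$ and the $U_i$, so that the $\mathbf g_i$ remain independent Gaussian vectors.

For each $\alpha$, the sum in (B.9) is stochastically at most $4\sum Z_i^2/v_i$, with $Z_i$ independent standard normal. Moreover $\mathbb E\exp(\frac14\sum Z_i^2/v_i)\le\exp(\frac12\sum v_i^{-1})$. A union bound over $\mathcal L$ shows that, with probability at least $1-e^{-T}$, the term subtracted in (B.9) is at most $4\sum v_i^{-1}+32T\le C_2T$ for all $\alpha\in\mathcal L$.

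Also $\boldsymbol\xi\sim N(\mathbf 0,V\mathbf I/m)$. By Lemma 4, the linear terms in (B.9) have variances at most $4V$, and their pairwise differences have variances at least $\kappa^2V$. Sudakov's and Chebyshev's inequalities give, with probability $1-O(1/T)$,
$$\max_{\alpha\in\mathcal L}\boldsymbol\xi'(\mathbf b_\alpha-\boldsymbol\beta)\ge\tfrac12c_0\kappa\sqrt{V\log|\mathcal L|}\ge\tfrac14c_0\kappa\sqrt{R_D}\,T.$$

By (B.7) and Lemma 4(iv), some $\alpha$ has $W(\alpha,\mathbf t^*)\ge\frac12e^{\ell^*+2T-1}$. Comparing with (B.8), with probability tending to one,
$$\max_{\text{all models}}W\ \ge\ e^T\max_{\text{near models}}W.\tag{B.10}$$

### B.3. Block IV and Completion of the Proof

Set $n=K^{2B+2}$. With probability tending to one, each column constructed so far has squared norm $\nu_k\le3K^{2B+1}\le\nu$. Append one observation $y_*$. Its entries for the existing $K-J$ variables are $x_{*k}=\pm\sqrt{(\nu-\nu_k)_+}$, with independent random signs. The last $J$ variables take the value $\sqrt\nu$ in this observation and zero elsewhere. On the event just mentioned, all columns now have squared norm $\nu$.

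The weight $W$ of each model is multiplied by a prior probability for the new variables and by a predictive density for $y_*$. This factor is at most one. We bound it below for the highest posterior model of Blocks I–III, extended by all $J$ new variables.

Let $\boldsymbol\beta$ now denote all $K-J$ earlier coefficients, and let $\boldsymbol\beta^*$ be as in Section 2.3 for Blocks I–III. Lemma 1(ii), with $F=\|\boldsymbol\beta\|^2/4$ and $\mathcal H\le K\log2$, gives $\mathbb E\|\boldsymbol\beta^*\|^2\le5K$. Because the signs are independent,
$$\mathbb E(y_*-\mathbf x_*'\boldsymbol\beta^*)^2\le1+\nu J+\nu\,\mathbb E\|\boldsymbol\beta-\boldsymbol\beta^*\|^2\le1+\nu J+12\nu K.$$
The factor in question is $w^J$ times the average over $\boldsymbol\beta^*$ of $\phi_{1+\nu J}(y_*-\mathbf x_*'\boldsymbol\beta^*)$. By Jensen's and Markov's inequalities, its logarithm is at least
$$-J\log(1/w)-O(\log K)-O_p(K/J)=-o_p(T).$$
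In view of (B.10), with probability tending to one some model still has strictly greater posterior probability than every near model. Call this event $\mathcal E$.

By Markov's inequality, we can fix a realization $\mathbf X$ of the entire design such that all columns have squared norm $\nu$, $r_M=O(T)$, and $\mathbb P(\mathcal E)\to1$. To obtain full rank, multiply $\mathbf X$ by $\sqrt{1-a^2}$ and append the rows $a\sqrt\nu\,\mathbf I_K$. The column norms are unchanged.

As $a\to0$ with $K$ fixed, all posterior model probabilities converge pointwise to their former values. Hence $r_M$ converges. Since $\mathcal E$ is defined by strict inequalities, Fatou's lemma shows that its probability drops by at most $1/K$ when $a$ is small enough. Finally, append zero rows to reach $n$ observations. This proves (i).

On $\mathcal E$ we have $|\alpha_0\setminus\hat\alpha_H|>\rho|S|$. Both $|S|/(wK)$ and $|\alpha_0|/(wK)$ tend to one in probability, which proves (ii). By (i) and Lemma 1(i), $\mathcal H=o(K)$. Lemma 1(iii) then gives
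$$r_H\ge2\mathbb E|\alpha_0\setminus\hat\alpha_H|-\sqrt{2wK\mathcal H}\ge(2\rho-o(1))wK,$$
which is (iii). ■

**Proof of Corollary 1.** The lower bound follows from Theorem 3. The upper bound follows from Theorem 2, because $r\log(eK/r)\le(1+r)\log(eK)$ for $0<r\le K$. ■
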